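\documentclass[10pt,onecolumn]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator*{\minimise}{minimise}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\Tf}{T_{\mathrm f}}
\newcommand{\uf}{u_{\mathrm f}}
\newcommand{\yf}{y_{\mathrm f}}
\newcommand{\spast}{s_{\mathrm p}}
\newcommand{\Ep}{\hat E_{\mathrm p}}
\newcommand{\Euf}{\hat E_{u\mathrm f}}
\newcommand{\IG}{\col(I,G)}
\newcommand{\done}{\hfill$\Box$}

\title{\LARGE\bf A Sharp Data-Length Threshold for the Stability of\\
Predictive Control using Noisy Signal Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

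\begin{document}
\maketitle

\begin{abstract}
A signal matrix model built from noisy data gives a multi-step predictor that
can be used for predictive control without regularisation. This paper
determines how much data the resulting feedback loop needs when the past
horizon, $T$, is long. The setting is a stable linear plant, a stationary
Gaussian open-loop experiment, and an unconstrained quadratic controller with a
fixed future horizon that would be stabilising with an exact predictor. Let the
Hankel matrices have $M\sim\beta T\log T$ columns. For every $\beta>0$ the
predictor is asymptotically optimal in mean square. Nevertheless, with
probability tending to one, the loop is stable if $\beta>\beta_\star$ and
unstable if $\beta<\beta_\star$. The constant $\beta_\star$ is an explicit
function of the peak gain of one closed-loop transfer function. The proof finds
the exact limit of the normalised worst-case frequency response error of a
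high-order least-squares model.
\end{abstract}

\section{Introduction}

A predictive controller can be designed from a recorded trajectory alone. For
exact data this is justified by Willems' lemma~\cite{willems}, which shows that
the columns of a sufficiently exciting Hankel matrix span all short
trajectories of a controllable linear system. Subspace Predictive Control
(SPC)~\cite{favoreel}, DeePC~\cite{coulson} and $\gamma$-DDPC~\cite{breschi}
all use such matrices as their model. They differ mainly in how they deal with
noise.

Smith, Abdalmoaty and Yin~\cite{smith} call this a Signal Matrix Model (SMM).
They separate prediction from control, derive the best linear unbiased
predictor, and obtain a controller (SMMPC) with no regularisation parameters.
Their theory takes the recorded data to be exact. For noisy records they let
the model fit the noise, by giving it the largest order that the past horizon
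allows, and they report good simulation results with a long horizon. This
leaves a basic question open. For a given noisy record, how long can the past
horizon be before the fitted noise destabilises the loop?

Existing results do not settle this. Stability guarantees such as
\cite{berberich} are sufficient conditions for small bounded noise. The risk
bounds in~\cite{he} concern a fixed horizon. The classical theory of high-order
least squares~\cite{berk,ljungwahlberg} lets the order $T$ grow at most about
as fast as the square root of the number of samples $M$. Stability depends on
the error at the worst frequency. For finite impulse response models that error
is known to be of order $\sqrt{T\log T/M}$~\cite{tu,lee}, by arguments that use
the independence of the regressors and the noise. An SMM also regresses on past
noisy outputs. A direct conversion from mean-square to worst-case error then
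loses a factor of $\sqrt T$, and this led Lee and Zhang~\cite{leezhang} to
change the estimator.

We answer the question for the unmodified estimator, in the limit
$T\to\infty$ with $M/(T\log T)\to\beta\in(0,\infty]$. The plant is stable and
may be multivariable. The experiment is open-loop and Gaussian, the controller
is unconstrained and nominally stabilising, and the future horizon is fixed.
The loop changes from unstable to stable at $\beta=\beta_\star$, where
\begin{equation}
\label{e:betastar}
\frac1{\beta_\star}=\min_{a\in\mathbb R}
\left|\log\left(a+\frac{\ii}{\|W\|_\infty}\right)\right|^2 .
\end{equation}
Here $W$, defined in~(\ref{e:W}), is a transfer function of the ideal closed
loop weighted by the noise-to-input ratio of the experiment. Above the
threshold the controller attains the ideal performance in the limit. Below it
the predictor is still asymptotically optimal, but the number of unstable
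closed-loop poles grows at least as a power of $T$. The quality of a predictor
in mean square therefore does not decide whether it can be used for feedback.

The proof shows that one regression of order $T$ behaves like a bank of
independent regressions of fixed order, each with about $\log T$ samples. The
worst of these decides stability, as in the Erd\H{o}s--R\'enyi
law~\cite{erdos}. We use the displacement structure of sample covariance
matrices~\cite{kailath} and the partial autocorrelation
parametrisation~\cite{morf}. Viewing the order recursion as a continuous path
is familiar from random matrix theory~\cite{killip}. The last samples of a
record can change the large deviations of least squares~\cite{bercu}. We show
that they do not change~(\ref{e:betastar}).

\subsection{Notation}

The Euclidean and spectral norms are $\|\cdot\|$, or $|\cdot|$ for short
vectors, and $\|\cdot\|_F$ is the Frobenius norm. A sequence is identified with
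its $z$-transform. Then $\|\cdot\|_\infty$ is the peak gain on the unit circle
and $\|\cdot\|_2$ is the $H_2$ norm. Blocks are stacked by $\col(\cdot)$, and
$\log$ is the principal logarithm. An event holds with high probability (whp)
if its probability tends to one as $T\to\infty$. The positive constants $C$ and
$c$ may depend on the fixed problem data and on $\beta$. They do not depend on
$T$ or on the auxiliary integers $m$ and $n$.

\section{Data-Driven Control with Noisy Signal Matrices}

\subsection{Problem Formulation}
\label{ss:formulation}

The plant $G$ has $n_u$ inputs and $n_y$ outputs, and $d=n_u+n_y$. The recorded
signals are stationary and are generated by
\[
u=Fw_u,\qquad y=Gu+Hw_e ,
\]
where $w(t)=\col(w_u(t),w_e(t))\in\mathbb R^d$ is standard Gaussian white
noise. The transfer functions $G$, $F$ and $H$ are real rational, causal and
stable. Both $F$ and $H$ have causal stable inverses. White measurement noise,
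as in~\cite{smith}, corresponds to a constant $H$.

Write $s=\col(u,y)$. With past horizon $T$ and future horizon $\Tf$, define
\[
\spast(t)=\col(s(t-1),\dots,s(t-T)),\qquad
\uf(t)=\col(u(t),\dots,u(t+\Tf-1)),
\]
and define $\yf$ and $w_{e,\mathrm f}$ in the same way as $\uf$. The vectors
$\spast(t)$, $\uf(t)$ and $\yf(t)$, for $t=1,\dots,M$, are the columns of the
Hankel matrices $H_{\mathrm p}$, $H_{u\mathrm f}$ and $H_{y\mathrm f}$.

For noisy data the state dimension in~\cite{smith} is set to $n_yT$. The
triangular factor of $H_{\mathrm p}$ is then square, so the past is matched
exactly and the noise weighting cancels. The SMM predictor becomes
$H_{y\mathrm f}\,g$, where $g$ is the minimum norm solution of
$H_{\mathrm p}g=\spast$ and $H_{u\mathrm f}\,g=\uf$. Equivalently,
\begin{equation}
\label{e:predictor}
\hat y_{\mathrm f}=\Ep\spast+\Euf\uf,\qquad
\begin{bmatrix}\Ep&\Euf\end{bmatrix}
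=H_{y\mathrm f}\begin{bmatrix}H_{\mathrm p}\\H_{u\mathrm f}\end{bmatrix}^{\dagger}.
\end{equation}
This is also the SPC predictor.

\begin{problem}[Unconstrained SMMPC]
\label{p:smmpc}
Let $P$ and $R$ be positive definite. At each time, given the measured past
$\spast$, solve
\[
\minimise_{\uf}\quad \hat y_{\mathrm f}^TP\,\hat y_{\mathrm f}+\uf^TR\,\uf
\qquad\text{subject to~(\ref{e:predictor}),}
\]
and apply the first block of $\uf$ to the plant.
\end{problem}

The resulting control law is $u=-\hat\Gamma\Ep(z)s$. Here $\Ep$ is regarded as
a strictly causal filter with $T$ coefficients, and $\hat\Gamma$ is the first
block row of $(\Euf^TP\Euf+R)^{-1}\Euf^TP$. Throughout the paper $G$, $F$, $H$,
$P$, $R$ and $\Tf$ are fixed, and
\begin{equation}
\label{e:regime}
T\to\infty,\qquad r=M/T,\qquad r/\log T\to\beta\in(0,\infty].
\end{equation}

\subsection{The Ideal Controller}
\label{ss:ideal}

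Let $\mathcal G$ and $\mathcal H$ be the lower triangular block Toeplitz
matrices formed from the first $\Tf$ impulse response coefficients, $G_j$ and
$H_j$. Let $E_G(z)$ have block rows $\sum_{j\ge1}G_{h+j}z^{-j}$, for
$0\le h<\Tf$, and define $E_H$ similarly. Then
\begin{equation}
\label{e:ideal}
\yf=E(z)s+\mathcal G\uf+\mathcal Hw_{e,\mathrm f},\qquad
E=\begin{bmatrix}E_G-E_HH^{-1}G&E_HH^{-1}\end{bmatrix}.
\end{equation}
The first two terms are the minimum variance predictor given the infinite past.
Using it in Problem~\ref{p:smmpc} gives the ideal controller $u=-\Gamma E(z)s$,
where $\Gamma$ is $\hat\Gamma$ with $\mathcal G$ in place of $\Euf$.

As $E\IG=E_G$, the ideal loop has sensitivity $S=(I+\Gamma E_G)^{-1}$. We assume
that $\Gamma\ne0$ and that $S$ is stable. Define
\begin{equation}
\label{e:W}
W(z)=F(z)^{-1}S(z)\,\Gamma\,\mathcal H\col(I,zI,\dots,z^{\Tf-1}I).
\end{equation}
For constant $H$, the product $FWH^{-1}$ is the ideal closed-loop response of
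the input to a previewed output reference.

The loop formed by the plant and the data-driven controller has return
difference
\begin{equation}
\label{e:Xi}
I+\hat\Gamma\Ep\IG=S^{-1}F(I+\Xi)F^{-1},\qquad
\Xi=F^{-1}S(\hat\Gamma\Ep-\Gamma E)\IG F .
\end{equation}
The function $\Xi$ is stable and strictly causal. The plant is stable and the
controller is a finite impulse response filter of $s$. The closed-loop poles in
$|z|\ge1$ are therefore exactly the zeros of $\det(I+\Xi)$ there.

\section{Worst-Case Multi-step Prediction Error}

\subsection{Reduction to a White Noise Regression}

We first remove the plant from the problem. For integers $j$ and $l$ let
\[
X_{jl}=\frac1M\sum_{t=1}^Mw(t-j)w(t-l)^T-\delta_{jl}I,\qquad
X_j=\begin{bmatrix}X_{j1}&\cdots&X_{jT}\end{bmatrix},\qquad
X=\col(X_1,\dots,X_T).
\]
The least-squares autoregression of order $T$ fitted to $w$ is
\[
\Delta(z)=X_0(I+X)^{-1}\col(z^{-1}I,\dots,z^{-T}I).
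\]
As $w$ is white, $\Delta$ consists entirely of estimation error. Its
$n_y\times n_u$ block, which predicts $w_e$ from $w_u$, is denoted by
$\Delta_{eu}$.

Put $v_\omega=\col(e^{-\ii l\omega}I)_{l=1}^T$ and
$k_\omega=(I+X)^{-1}v_\omega$, so that $\Delta(e^{\ii\omega})=X_0k_\omega$.
Divide $\{1,\dots,T\}$ into $2^m$ nearly equal intervals by repeated bisection.
Let $\Pi_m$, which depends on $\omega$, be the orthogonal projector onto the
sequences that equal a constant times $e^{-\ii l\omega}$ on each interval. The
next lemma says that only a bounded number of directions matter at any one
frequency. All proofs are in the Appendix.

\begin{lemma}
\label{l:local}
Let $m_1=\lceil\kappa\log\log T\rceil$, with $\kappa$ a sufficiently large
constant. The following hold whp, uniformly in $\omega$, $|j|\le2T$ and
$0\le m\le m_1$.

{\it a)} $cI\preceq I+X\preceq CI$ and $\|X_jk_\omega\|\le C$. Every block of
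$k_\omega$ has norm at most $C$.

{\it b)} $\|(I-\Pi_m)k_\omega\|^2\le CT2^{-m}$ and
$\|X_j(I-\Pi_m)k_\omega\|\le C2^{-m/2}+o(1)$.

{\it c)} $X_{-h}k_\omega=e^{\ii h\omega}X_0k_\omega+o(1)$ for $0\le h<\Tf$.

{\it d)} If $\beta=\infty$ then $\|\Delta\|_\infty=o(1)$.
\end{lemma}

These bounds allow the SMM error to be expressed in terms of $\Delta_{eu}$.

\begin{lemma}
\label{l:reduction}
The predictor in~(\ref{e:predictor}) satisfies
\begin{align}
\|\Ep-E\|_2^2+\|\Euf-\mathcal G\|^2&=O_p(T/M+e^{-cT}),\label{e:H2}\\
(\Ep-E)\IG F&=\mathcal H\col(I,\dots,z^{\Tf-1}I)\Delta_{eu}+o_p(1),
\label{e:Hinf}
\end{align}
uniformly on $|z|=1$. Under the assumptions of Section~\ref{ss:ideal},
$\Xi=W\Delta_{eu}+o_p(1)$ uniformly on $1\le|z|\le2$.
\end{lemma}

\subsection{Derivation of a Filter Bank Formulation}

Let $\beta$ be finite. Fix an integer $n$ and put $\ell=\lfloor T/n\rfloor$ and
$N=\lfloor M/\ell\rfloor$, so that $N\sim n\beta\log T$. The channel at
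frequency $\omega$ is the sequence
\[
\psi_\omega(t)=\ell^{-1/2}\sum_{(t-1)\ell<t'\le t\ell}e^{-\ii\omega t'}w(t').
\]
Its terms are independent and Gaussian, with $\Ex\psi_\omega\psi_\omega^*=I$.
The channels with $\omega\in(0,\pi)\cap2\pi\mathbb Z/\ell$ are mutually
independent circular complex white noises.

We fit an autoregression of order $n$ to each channel. Let $Q$ have blocks
\[
Q_{jl}=\frac1N\sum_{t=1}^N\psi_\omega(t-j)\psi_\omega(t-l)^*,\qquad 0\le j,l\le n,
\]
and put $Q_0=[Q_{01}\ \cdots\ Q_{0n}]$ and $\bar Q=(Q_{jl})_{1\le j,l\le n}$.
The fitted frequency response is
\[
D_\omega(\sigma)=Q_0\bar Q^{-1}\col(e^{-\sigma l/n}I)_{l=1}^n .
\]

\begin{lemma}
\label{l:bank}
Let $\beta<\infty$, let $\epsilon>0$, and let $\mathcal K$ be a compact subset
of the open right half-plane. For every sufficiently large fixed $n$, and any
deterministic set $\Omega$ of $O(T)$ frequencies, whp
\[
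\|\Delta(e^{\ii\omega+\sigma/T})-D_\omega(\sigma)\|\le\epsilon
\qquad\text{for all }\omega\in\Omega,\ \sigma\in\mathcal K\cup\{0\}.
\]
\end{lemma}

\subsection{The Peak Error}

There are of the order of $T$ independent channels, and each has only
$O(\log T)$ samples. Some of them will imitate a correlated process by chance.
The next lemma describes the errors that this produces.

\begin{lemma}
\label{l:plant}
Let $\lambda\in\mathbb C$ satisfy $\beta|\lambda|^2<1$ and $\Imag e^\lambda>0$.
There is an entire function $\delta$, with $|\delta(0)|=\Imag e^\lambda$ and
$\delta(\sigma)\to0$ as $\sigma\to+\infty$, that has the following property.
Fix unit vectors $\xi\in\mathbb C^{n_u}$ and $\eta\in\mathbb C^{n_y}$, an open
interval in $(0,\pi)$, a set $\mathcal K$ as in Lemma~\ref{l:bank}, and
$0<\epsilon<1-\beta|\lambda|^2$. Then whp the interval contains at least
$T^{1-\beta|\lambda|^2-\epsilon}$ frequencies $\omega$, at least $2\pi/T$
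apart, such that
\[
\|\Delta_{eu}(e^{\ii\omega+\sigma/T})-\delta(\sigma)\eta\xi^*\|\le\epsilon
\qquad\text{for all }\sigma\in\mathcal K\cup\{0\}.
\]
\end{lemma}

No larger error occurs. To state this, define
\[
\mu(\beta)=\max\{\Imag e^\lambda:\lambda\in\mathbb C,\ |\lambda|^2\le1/\beta\}.
\]
By the maximum principle, $\mu$ decreases strictly and continuously from
$\infty$ to $\mu(\infty)=0$.

\begin{theorem}
\label{t:peak}
In the regime~(\ref{e:regime}), $\|\Delta_{eu}\|_\infty\to\mu(\beta)$ in
probability.
\end{theorem}

When $\Tf=1$ the predictor is an ordinary least-squares ARX model,
$\hat A(z)y=\hat B(z)u+\text{residual}$. Theorem~\ref{t:peak}
and~(\ref{e:Hinf}) then give
\[
\|H_0^{-1}(\hat B-\hat AG)F\|_\infty\to\mu(\beta)\quad\text{in probability.}
\]
The limit does not depend on the plant, on the spectra, or on the numbers of
inputs and outputs.

\section{Stability of Signal Matrix Model Predictive Control}

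The constant $\beta_\star$ in~(\ref{e:betastar}) is the solution of
$\mu(\beta_\star)\|W\|_\infty=1$. Our main result is that this small gain
condition is exact.

\begin{theorem}
\label{t:main}
Let the plant be stable and the data be generated by the open-loop Gaussian
experiment of Section~\ref{ss:formulation}. Assume that $\Gamma\ne0$, that $S$
is stable, and that~(\ref{e:regime}) holds with $\Tf$ fixed. The unconstrained
controller of Problem~\ref{p:smmpc} has the following properties.

{\it a)} For every $\beta\in(0,\infty]$, $\|\Ep-E\|_2\to0$ and
$\Euf\to\mathcal G$ in probability.

{\it b)} If $\beta>\beta_\star$, the closed loop is internally stable whp. Its
transfer function from $w_e$ to $(u,y)$ converges to the ideal one in $H_2$, in
probability.

{\it c)} If $\beta<\beta_\star$ and $\epsilon>0$, then whp the closed loop has
at least $T^{1-\beta/\beta_\star-\epsilon}$ poles outside the closed unit disc.

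The same conclusions hold if $\hat\Gamma$ is any random matrix that converges
in probability to a fixed $\Gamma\ne0$ for which $S$ is stable.
\end{theorem}

\subsection{Consequences for design}

\emph{Noise level.} The standard asymptotic variance
formula~\cite{ljung85}, combined with a Gaussian approximation at each
frequency, would suggest the threshold $\|W\|_\infty^2$. This is accurate when
$\|W\|_\infty$ is large, as $\beta_\star=\|W\|_\infty^2+2/3+o(1)$. When
$\|W\|_\infty$ is small it is far too optimistic, because
$\beta_\star\sim1/\log^2\|W\|_\infty$. At high signal-to-noise ratios a further
reduction of the noise lowers the data requirement only logarithmically.

\emph{Experiment design.} The product $FW$ does not depend on $F$, and
$\|W\|_\infty\ge\|FW\|_2/\|F\|_2$. Equality is approached by taking the input
spectrum $FF^*$ proportional to $(FW)(FW)^*+\epsilon I$, with $\epsilon\to0$.
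For a given input power $\|F\|_2^2$ this choice approaches the smallest
possible threshold.

\emph{Regularisation.} Consider DeePC without a slack on the past data, and
with the projection regulariser of~\cite{dorfler} weighted by $\lambda_0M$. By
\cite[Theorem~1 and Corollary~1]{mattsson} this is Problem~\ref{p:smmpc} with
$P$ replaced by $(P^{-1}+\hat\Sigma/\lambda_0)^{-1}$, where $\hat\Sigma$ is the
residual covariance of~(\ref{e:predictor}). By~(\ref{e:H2}),
$\hat\Sigma\to\mathcal H\mathcal H^T$. Theorem~\ref{t:main} therefore applies
whenever the limiting weight is nominally stabilising. This regulariser changes
$\beta_\star$ but does not remove the threshold.

Restricting the dependence on the past does remove it. Keep only the first
$L\le T$ lags of $\Ep$, where $L\to\infty$ and $L=o(r)$. The resulting filter
differs from $E$ by at most $C\sqrt L\|\Ep-E\|_2+o(1)$ in peak gain, and this
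tends to zero by~(\ref{e:H2}). The loop is then stable whp for every $\beta>0$.
The instability is thus caused by the estimator and not by a lack of
information in the data.

\subsection{An example}

Take $G=b/(z-a)$ with $0<a<1$ and $b>0$, and let $F=\sigma_u$, $H=\sigma_v$,
$\Tf=2$, $P=I$ and $R=\rho I$. With $\chi=b^2/(b^2+\rho)$,
\[
W=\frac{\sigma_v\chi}{\sigma_ub}\,\frac{z(z-a)}{z-(1-\chi)a},\qquad
\|W\|_\infty=\frac{\sigma_v\chi}{\sigma_ub}\,\frac{1+a}{1+(1-\chi)a}.
\]
The ideal loop is stable for every $\rho>0$. Peak gains of $10$, $1$ and $0.1$
give $\beta_\star\approx100.7$, $1.48$ and $0.14$. The Gaussian approximation
would give $100$, $1$ and $0.01$.

\section{Conclusions}

In the setting studied here, regularisation is unnecessary above
$\beta_\star T\log T$ columns, and the unregularised controller fails below
this length. Prediction is judged by an average over frequency, while stability
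is decided by the worst frequency. The fitted noise has a vanishing average but
a peak of size $\mu(\beta)$, and feedback is sensitive to the peak.

The result is asymptotic. The number of samples per channel grows only as
$\log T$, so the transition may be wide at moderate horizons. We have not
treated $\beta=0$, the critical value $\beta=\beta_\star$, constraints, or
unstable plants with closed-loop data. Nor have we treated a future horizon
that grows with $T$. In that case the error in $\Euf$ need not be negligible.

\appendix

\subsection{Preliminaries}

We use three standard facts. Here $g$ is a standard Gaussian vector and
$p\ge2$.

(F1) For locally Lipschitz $f$ of polynomial growth,
$\|f(g)-\Ex f(g)\|_{L^p}\le C\sqrt p\,\|\,|\grad f(g)|\,\|_{L^p}$~\cite{pisier}.

(F2) With probability at least $1-4e^{-x}$,
$|g^TAg-\tr A|\le C(\|A\|_F\sqrt x+\|A\|x)$~\cite{rudelson}. The $L^p$ norm of
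a centred linear or quadratic form is at most $Cp$ times its $L^2$ norm.

(F3) Bernstein's inequality: a trigonometric polynomial of degree $L$, with
values in a normed space, has derivative at most $L$ times its supremum. The
supremum is therefore at most twice the maximum over a grid of $O(L)$ points.

By Markov's inequality, the maximum of $T^{O(1)}$ variables with $L^{\log T}$
norms at most $a$ is at most $Ca$ whp.

Sample covariances are known to concentrate when $\beta$ is
large~\cite{djehiche,lee}. We need a lower bound for every $\beta>0$.

\begin{lemma}
\label{l:cond}
Let $\psi(t)\in\mathbb C^d$ be independent centred Gaussian vectors, not
necessarily circular, with $\Ex\psi\psi^*=I$. Let $N\ge6L$.

{\it a)} Restrict $\psi$ to an interval of at most $N$ times. Let $\Lambda$ be
the norm of convolution with this signal, acting on row filters of length $L$.
Then $\Prob(\Lambda^2>C(N+Lx))\le CLe^{-x}$.

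{\it b)} For each $A>0$ there is $c>0$, depending only on $A$ and $d$, such
that the sample covariance of $L$ consecutive lags over $N$ times lies between
$cI$ and $c^{-1}I$ with probability at least $1-c^{-1}Le^{-AN/L}$.
\end{lemma}

\emph{Proof.} Cut the interval into pieces of length at most $L$, with Fourier
transforms $\hat\psi_j$. Only neighbouring pieces overlap after convolution, so
$\Lambda^2\le2\sup_\theta\sum_j|\hat\psi_j(\theta)|^2$. For fixed $\theta$ the
$\hat\psi_j(\theta)$ are independent and Gaussian, with mean square at most
$dL$. Chernoff's bound and (F3) give {\it a)}, and hence the upper bound in
{\it b)}.

For the lower bound, let $p$ be a row filter of length $L$ and put
\[
\mathcal Q(p)=\frac1N\sum_{t=1}^N|(p\psi)(t)|^2,\qquad
\mathcal Q'(q)=\frac1N\sum_{t=L}^N|(q\psi)(t)|^2 .
\]
Choose a triangular window $\varphi$ on $\{0,\dots,L-1\}$ with $\|\varphi\|=1$
and $\|(1-z^{-1})\varphi\|\le C_1/L$. Let
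$p_\theta=\sum_j\varphi_je^{\ii j\theta}z^{-j}p$. Averaging over $\theta$ gives
\[
\operatorname{avg}\mathcal Q'(p_\theta)\le\mathcal Q(p),\qquad
\operatorname{avg}\|p_\theta\|^2=\|p\|^2,\qquad
\operatorname{avg}\|(1-e^{\ii\theta}z^{-1})p_\theta\|^2\le C_1^2\|p\|^2/L^2 .
\]
Let $\mathcal S$ be the set of unit filters $q$ of length $2L$ with
$\|(1-e^{\ii\theta}z^{-1})q\|\le2C_1/L$ for some $\theta$. The values of
$\theta$ with $p_\theta/\|p_\theta\|\in\mathcal S$ carry at least $3/4$ of
$\operatorname{avg}\|p_\theta\|^2$. It therefore suffices to bound
$\mathcal Q'$ below on $\mathcal S$.

The set $\mathcal S$ has an $\epsilon$-net of size $C_\epsilon L$. To see this,
round $\theta$ to a grid of spacing $1/L$ and approximate the demodulated
filter by a step sequence with $O(1/\epsilon)$ steps. For a fixed unit $q$,
outputs $2L$ apart are independent, and each satisfies
$\Ex e^{-x|q\psi|^2}\le(1+2x)^{-1/2}$. Jensen's inequality over the $2L$
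residue classes gives
$\Ex\exp(-xN\mathcal Q'(q)/2L)\le(1+2x)^{-N/8L}$. Hence
\[
\Prob(\mathcal Q'(q)\le1/x)\le e^{N/2L}(1+2x)^{-N/8L}.
\]
Choose $x$ so that this is at most $e^{-AN/L}$. By the upper bound,
$\sqrt{\mathcal Q'}$ is Lipschitz with a constant depending only on $A$ and
$d$. A union bound over a sufficiently fine net completes the proof. \done

\subsection{Proof of Lemma~\ref{l:local}}

Lemma~\ref{l:cond} gives $cI\preceq I+\tau X\preceq CI$ whp, for all
$\tau\in[0,1]$. Let $\phi_t=\col(w(t-1),\dots,w(t-T))$ and
$a_t=M^{-1/2}\phi_t$. Let $\mathcal B$ consist of the scalar rows of the $X_j$
with $|j|\le2T$, together with $a_0^*$, $a_1^*$, $a_M^*$ and $a_{M+1}^*$.
Define
\[
\gamma(\tau)=1+\sup_\omega\max_{b\in\mathcal B}|b(I+\tau X)^{-1}v_\omega| .
\]
We will bound $\gamma(1)$ by a continuity argument in $\tau$.

For a given $\omega$ we \emph{demodulate}, replacing $w(t)$ by
$e^{-\ii\omega t}w(t)$ and transposes by adjoints. This multiplies $X_{jl}$ by
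$e^{\ii\omega(j-l)}$, turns $v_\omega$ into $v_0$, and turns $\Pi_m$ into
averaging over intervals. Write $k=(I+\tau X)^{-1}v_0$. Every random quantity
bounded below uniformly in $\omega$ is, up to unimodular factors, the norm of a
trigonometric polynomial in $\omega$ of degree $O(T)$. By (F3), bounds on
$L^{\log T}$ norms for fixed $\omega$ and $b$ therefore hold uniformly whp.

\emph{Step 1: smoothness of $k$.} Let $Z$ be the block down-shift, let
$\nabla=I-Z$, and let $e_j$ be the $j$th block column of the identity.
Telescoping the sum over $t$ gives
\begin{equation}
\label{e:disp}
\mathcal C:=X\nabla-\nabla X
=-e_1X_0+X_{T+1}^*e_T^*+a_{M+1}a_M^*-a_1a_0^* .
\end{equation}
As $\nabla v_0=e_1$, it follows that
\begin{equation}
\label{e:nablak}
\nabla k=(I+\tau X)^{-1}Ug,\qquad
U=\begin{bmatrix}e_1&X_{T+1}^*&a_{M+1}&a_1\end{bmatrix},
\end{equation}
where $g=\col(I-\tau X_0k,\ \tau k_T,\ \tau a_M^*k,\ -\tau a_0^*k)$. The blocks
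of $k$ are $k_j=I-\tau X_jk$, so $\|g\|\le C\gamma$. The matrix $X$ is
Hermitian and $\gamma$ is a supremum over all frequencies, so also
$\|(I+\tau X)^{-1}U\|_\infty\le C\gamma$.

Put $J_m=(I-\Pi_m)\nabla^{-1}$. Its entries are at most one in modulus, each
column is supported on one interval, and $J_me_1=0$. Moreover,
\begin{equation}
\label{e:J}
\|J_mq\|^2\le CT2^{-m}\|q\|_\infty^2 .
\end{equation}
Indeed, let $x=\nabla^{-1}q$. The squared deviation of $x$ from its mean on an
interval is $\sum_{j<j'}|x_j-x_{j'}|^2$ divided by the length of the interval,
and Parseval's identity gives $\sum_j|x_{j+h}-x_j|^2\le h\|q\|_\infty^2$.
Combining (\ref{e:nablak}) and (\ref{e:J}),
\begin{equation}
\label{e:smooth}
\|(I-\Pi_m)k\|\le C\gamma^2\sqrt{T2^{-m}} .
\end{equation}

\emph{Step 2: coarse scales.} For a fixed vector $q$ we have
$\Ex|bq|^2\le C\|q\|^2/M$, and so $\Ex\|b\Pi_m\|\le C\sqrt{2^m/M}$. If $b$ is a
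row of $X_j$ and $\|q\|=1$, the gradient of $bq$ with respect to $w$ is a sum
of two convolutions of $q$ with restrictions of $w$, divided by $M$. By
Lemma~\ref{l:cond}{\it a)}, its supremum over $q$ has $L^{\log T}$ norm at most
$CM^{-1/2}$. The same bound is immediate for $b=a_t^*$. By (F1), whp
\begin{equation}
\label{e:coarse}
\|b\Pi_m\|^2\le C(2^m+\log T)/M\qquad\text{for all }b,\ \omega\text{ and }m\le m_1 .
\end{equation}

\emph{Step 3: fine scales, the mean.} Let $p=bJ_{m_1}$. Insert
$(I+\tau X)^{-1}=I-\tau X+\tau^2X^2(I+\tau X)^{-1}$ into~(\ref{e:nablak}) to
obtain
\begin{equation}
\label{e:fine}
|b(I-\Pi_{m_1})k|\le C\gamma^2\Upsilon,\qquad
\Upsilon=|pU|+|pXU|+\sup_{\|q\|_\infty\le1}|pX^2q| .
\end{equation}
The variable $\Upsilon$ does not depend on $\tau$. We show that it is uniformly
$o(1)$.

A \emph{form of order $\nu$} is a sum, over integer vectors
$(h_1,\dots,h_\nu)\in[-CT,CT]^\nu$ and with coefficients of modulus at most
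one, of products of $\nu$ factors. The $i$th factor is of one of two types. It
is either an entry of some $X_{jl}$ with $l-j=h_i$, or an entry of
$M^{-1/2}w(t_i-h_i)$, possibly conjugated, with $t_i$ fixed. Such a form has
$L^2$ norm at most $Cr^{-\nu/2}$.

To prove this, expand the second moment by Wick's formula. As $X_{jl}$ is
centred, no factor is paired with itself. Each pairing splits the $2\nu$
factors into cycles of quadratic factors and paths with linear factors at both
ends. A component with $\nu'\ge2$ factors imposes one linear equation on its
$\nu'$ indices $h_i$. A cycle has weight $M^{-\nu'}$ and one free time index. A
path has weight $M^{1-\nu'}$ and none. Each component thus contributes at most
$C(T/M)^{\nu'-1}\le Cr^{-\nu'/2}$, which proves the claim.

The entries of $pU$ and $pXU$ are bounded sums of forms of order two or three,
since $pe_1=0$. The supremum in~(\ref{e:fine}) is at most
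$(2\pi)^{-1}\int|pX^2v_\theta|\,d\theta$. Fixing the column index of $J_{m_1}$
writes each entry of $pX^2v_\theta$ as a sum of $O(T)$ forms of order three.
Next, $(1-e^{\ii\theta})v_\theta=\nabla v_\theta-e_1$ and
$p\nabla=b(I-\Pi_{m_1})$, and so
\[
(1-e^{\ii\theta})\,pX^2v_\theta
=b(I-\Pi_{m_1})X^2v_\theta+p\,\mathcal CXv_\theta+pX\mathcal Cv_\theta-pX^2e_1 .
\]
In the term containing $\Pi_{m_1}$, fix the difference between the two indices
of $\Pi_{m_1}$. This gives a combination of forms of order three with bounded
total weight. By~(\ref{e:disp}) and $pe_1=0$, the other terms are bounded sums
of forms of order three or four. Hence
$\Ex|pX^2v_\theta|\le Cr^{-3/2}\min(T,|1-e^{\ii\theta}|^{-1})$, and
\[
\Ex\Upsilon\le C(r^{-1}+r^{-3/2}\log T)=o(1).
\]

\emph{Step 4: fine scales, the fluctuation.} Cut $w$ on $[-3T,M+3T]$ into
pieces $w^{(i)}$ of length at most $T$, and put
\[
\Theta=\Bigl(1+\Bigl(M^{-1}\sum\nolimits_i\|w^{(i)}\|_\infty^2\Bigr)^{1/2}\Bigr)\log T .
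\]
By (F3) and Gaussian tail bounds, the $L^{C\log T}$ norm of $\Theta$ is
$O(\log^{3/2}T)$. Restricting a sequence to an interval of length $O(T)$
multiplies its peak gain by at most $C\log T$. A product with $X$ consists of
two convolutions with $w$, each followed by such a restriction, and only nearby
pieces interact. Therefore
\[
\|X\|\le C\Theta^2,\qquad\|Xq\|_\infty\le C\Theta^2\|q\|_\infty,\qquad
\|U\|_\infty\le C\Theta^2 .
\]
Let $X'=(X_{jl})_{|j|,|l|\le2T}$. For a fixed row $p'$ and column $q'$, the
gradient of $p'X'q'$ is $M^{-1}$ times a sum of two convolutions of $p'$, $q'$
and $w$, with one restriction in between. The same decomposition into pieces
gives
\[
|\grad(p'X'q')|\le CM^{-1/2}\Theta
\min\{\|p'\|\|q'\|_\infty,\ \|p'\|_\infty\|q'\|\}.
\]
Apply the product rule to the terms of $\Upsilon$. Use the first of these
bounds when $X$ or $U$ is differentiated. Use the second, together with
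(\ref{e:J}), when $b$ is differentiated. The linear factors $a_t$ satisfy the
same estimates trivially. The result is
\[
|\grad\Upsilon|\le C\Theta^5M^{-1/2}\bigl(\|p\|+\sqrt{T2^{-m_1}}\bigr).
\]
Each entry of $p$ has mean square at most $CT2^{-m_1}/M$. By (F2), the
$L^{2\log T}$ norm of $\|p\|$ is at most $C\sqrt{T2^{-m_1}}\log T$. So (F1)
gives $\|\Upsilon-\Ex\Upsilon\|_{L^{\log T}}\le C2^{-m_1/2}\log^9T$. For
$\kappa$ large this is $o(1)$, and $\Upsilon=o(1)$ uniformly whp.

\emph{Step 5: continuity.} Write
$I-\Pi_m=\sum_{m\le i<m_1}\Pi_{i+1}(I-\Pi_i)+(I-\Pi_{m_1})$. Then
(\ref{e:smooth})--(\ref{e:fine}) give
\begin{equation}
\label{e:tail}
|b(I-\Pi_m)k|\le C\gamma^2(2^{-m/2}+m_1r^{-1/2}+\Upsilon)
=C\gamma^2(2^{-m/2}+o(1)).
\end{equation}
Choose $2^m$ within a factor of two of $\log T$. As $\|k\|\le C\sqrt T$,
(\ref{e:coarse}) gives $|b\Pi_mk|\le C\sqrt{\log T/r}$. Hence
$\gamma(\tau)\le C_0+o(1)\gamma(\tau)^2$ for all $\tau\in[0,1]$. At $\tau=0$ we
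have $k=\Pi_mk$, and so $\gamma(0)\le C_0$. As $\gamma$ is continuous,
$\gamma(1)\le2C_0$. This proves {\it a)}. Parts {\it b)} and {\it d)} follow
from (\ref{e:smooth}), (\ref{e:tail}) and the bound on $|b\Pi_mk|$.

For {\it c)}, note that in demodulated form $\sum_{l\le l_0}X_{jl}$ is $M^{-1}$
times the centred sum of $w(t_1)w(t_2)^*$ over the region
\begin{equation}
\label{e:region}
1-j\le t_1\le M-j,\qquad j-l_0\le t_2-t_1\le j-1 .
\end{equation}
The regions for $j=0$ and $j=-h$ differ in $O(M)$ points. By (F2), whp the two
sums differ by at most $CM^{-1/2}\log T$, uniformly in $l_0$ and $\omega$. The
sequence $\Pi_{m_1}k$ is a combination, with bounded coefficients, of $2^{m_1}$
indicators of sets $\{l\le l_0\}$. Thus $(X_{-h}-X_0)\Pi_{m_1}k=o(1)$. Using
{\it b)} and undoing the demodulation gives {\it c)}. \done

\subsection{Proof of Lemma~\ref{l:reduction}}

We have $s=\mathcal Fw$, where
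$\mathcal F=\bigl[\begin{smallmatrix}F&0\\GF&H\end{smallmatrix}\bigr]$ is
stable and has a stable causal inverse. Let $p$ be a row filter supported on
lags $1-\Tf,\dots,T$. Then $c\|p\|\le\|p\mathcal F\|_2\le C\|p\|$, and the part
of $p\mathcal F$ beyond lag $2T$ is exponentially small, uniformly for
$\|p\|\le1$. By Lemma~\ref{l:cond}, the sample covariance of $(\spast,\uf)$
lies between $cI$ and $CI$ whp.

Truncating $E$ to $T$ lags in~(\ref{e:ideal}) leaves an exponentially small
residual. The sample correlations of $w_{e,\mathrm f}$ with the $O(T)$
regressors have mean zero and variance $O(1/M)$. This proves~(\ref{e:H2}).

Let $\mathsf P[x]$ be the filter obtained by regressing a signal $x$ on
$\spast$. We claim that, uniformly on the unit circle,
\begin{equation}
\label{e:claim}
\mathsf P[w(\cdot+h)]\,\mathcal F=z^h\Delta+o_p(1),\qquad0\le h<\Tf .
\end{equation}
Multiply $\spast(t)$ by the inverse of the triangular Toeplitz matrix of
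$\mathcal F$. This gives the equivalent regressor $\phi_t+\mathcal Ox_t$, where
$x_t=\sum_{j>T}C_jw(t-j)$ is the state of $\mathcal F$ at time $t-T$. Stability
of $\mathcal F$ and $\mathcal F^{-1}$ implies that $C_j$ and the $j$th block of
$\mathcal O$ are bounded by $Ce^{-c|j-T|}$.

Let $\theta$ be the regression coefficient and $\varepsilon$ the residual, and
write $\langle\cdot,\cdot\rangle$ for sample second moments. The argument
for~(\ref{e:H2}) gives $\|\theta\|=o_p(1)$. Hence
$\langle\varepsilon,x\rangle=o_p(1)$, and the left side of~(\ref{e:claim}) is
$\theta v_\omega+o_p(1)$. The normal equations are
$\langle\varepsilon,\phi\rangle=-\langle\varepsilon,x\rangle\mathcal O^T$.
Multiplying them by $k_\omega$ gives
\[
\theta v_\omega=X_{-h}k_\omega-\theta\mathcal O\sum_{j>T}C_jX_jk_\omega
+\langle\varepsilon,x\rangle\mathcal O^Tk_\omega .
\]
The terms with $j>2T$ are exponentially small. By Lemma~\ref{l:local}{\it a)},
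the rest of the sum and $\mathcal O^Tk_\omega$ are uniformly bounded.
Lemma~\ref{l:local}{\it c)} now gives~(\ref{e:claim}).

The normal equations for~(\ref{e:predictor}) imply
$\Ep=\mathsf P[\yf-\Euf\uf]$. By~(\ref{e:ideal}),
\[
\Ep-E=\mathcal H\,\mathsf P[w_{e,\mathrm f}]
+(\mathcal G-\Euf)\mathsf P[\uf]+o_p(1)
\]
in peak gain. The signal $\uf$ is a stable strictly causal filter of $s$ plus a
fixed combination of $w(t),\dots,w(t+\Tf-1)$. So
$\|\mathsf P[\uf]\|_\infty=O_p(1)$ by~(\ref{e:claim}), and the second term is
$o_p(1)$. As $\IG F=\mathcal F\col(I,0)$, we obtain~(\ref{e:Hinf}).

Finally, $\hat\Gamma\to\Gamma$ in probability and $\|\Ep\|_\infty=O_p(1)$.
Hence $\Xi-W\Delta_{eu}=o_p(1)$ on the unit circle. The maximum principle for
$z^{-\Tf}(\Xi-W\Delta_{eu})$ extends this to $1\le|z|\le2$. \done

\subsection{Proof of Lemma~\ref{l:bank}}

Lemma~\ref{l:cond} gives $cI\preceq Q\preceq CI$ whp for all $\omega\in\Omega$,
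with constants independent of $n$. A scalar bilinear form in $Q_0$, with unit
arguments, is a centred quadratic form in $\psi_\omega$. Its matrix has
Frobenius norm $O(N^{-1/2})$ and spectral norm $O(\sqrt n/N)$. A net argument
and (F2) give, for fixed $n$ and $x$,
\begin{equation}
\label{e:Q0}
\Prob\bigl(\|Q_0\|+\|Q_{00}-I\|>xn^{-1/2}\bigr)\le C^nT^{-c\min(x,x^2)} .
\end{equation}
In particular, whp $\|Q_0\|+\|Q_{00}-I\|\le Cn^{-1/2}$ for all
$\omega\in\Omega$.

Demodulate at $\omega$. For a function $f$ on $[0,1]$ let
$f^{[T]}=\col(f(l/T))_{l=1}^T$, and define $f^{[n]}$ similarly. Let
$\|f\|_{BV}$ be the sum of its supremum and its total variation. We claim that
whp, for all $\omega\in\Omega$, all $f$, and $0\le j\le T$,
\begin{equation}
\label{e:compare}
\Bigl\|X_jf^{[T]}-\sum_{l=1}^n(Q_{j'l}-\delta_{j'l}I)f(l/n)\Bigr\|
\le Cn^{-1/2}\|f\|_{BV},\qquad j'=\lceil jn/T\rceil .
\end{equation}
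By linearity it suffices to treat the indicators of initial intervals, which
give $O(T)$ distinct cases. The first term is then the centred sum
over~(\ref{e:region}). The second is the same sum over a staircase version of
this region, normalised by $N\ell=M+O(\ell)$. The two regions differ within two
diagonal bands of width $O(\ell)$, and within $O(\ell)$ further rows of length
$O(T)$. The difference is thus a centred quadratic form whose matrix has
Frobenius norm $O(\sqrt{\ell/M})$ and spectral norm $O(\sqrt{\ell T}/M)$. Now
(F2) with $x=5\log T$, and a union bound, give~(\ref{e:compare}).

Let $\zeta$ be real with $|\zeta|\le B$, and put $f_0(x)=e^{-\ii\zeta x}I$.
Apply Lemma~\ref{l:local} at the frequency $\omega+\zeta/T$. The projection
$\Pi_mk_{\omega+\zeta/T}$ has the form $f^{[T]}$, where $f$ is $f_0$ times a
bounded step function. Hence $\|f\|_{BV}\le C(2^m+B)$, and
\[
\|\Delta(e^{\ii\omega+\ii\zeta/T})-X_0f^{[T]}\|\le C2^{-m/2}+o(1),\qquad
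\|(I+X)f^{[T]}-f_0^{[T]}\|\le C\sqrt{T2^{-m}} .
\]
Put $\epsilon_1=2^{-m/2}+(2^m+B)n^{-1/2}$. Apply~(\ref{e:compare}) with $j=0$
to the first inequality, and row by row to the second. Replacing
$(f-f_0)(j/T)$ by $(f-f_0)(j'/n)$ costs $O((2^m+B)^2/n)$ in mean square. We
obtain
\[
\|\Delta(e^{\ii\omega+\ii\zeta/T})-Q_0f^{[n]}\|\le C\epsilon_1,\qquad
\|\bar Qf^{[n]}-f_0^{[n]}\|\le C\epsilon_1\sqrt n .
\]
As $\|Q_0\bar Q^{-1}\|\le Cn^{-1/2}$, it follows that
$\|\Delta(e^{\ii\omega+\ii\zeta/T})-D_\omega(\ii\zeta)\|\le C\epsilon_1$.

Both $\Delta(e^{\ii\omega+\sigma/T})$ and $D_\omega(\sigma)$ are analytic in
$\sigma$ and bounded by $C$ in the right half-plane. By the Poisson integral
their difference on $\mathcal K$ is at most $C\epsilon_1+C_{\mathcal K}/B$.
Choose $B$, then $m$, and then $n$ sufficiently large. \done

\subsection{Proof of Lemma~\ref{l:plant}}

Identify $\mathbb R^2$ with $\mathbb C$. For $x\in[0,1]$ let $\alpha(x)$ be the
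real $2\times2$ matrix whose first column is $\lambda e^{\ii x\Imag\lambda}$
and whose second column is zero. Put $\alpha_j=\alpha(j/n)/n$, with
$n>|\lambda|$. Starting from $A_0=B_0=I$, define
\begin{align*}
A_j&=(I-\alpha_j\alpha_j^T)^{-1/2}(A_{j-1}+z^{-1}\alpha_jB_{j-1}),\\
B_j&=(I-\alpha_j^T\alpha_j)^{-1/2}(z^{-1}B_{j-1}+\alpha_j^TA_{j-1}).
\end{align*}
By the partial autocorrelation parametrisation~\cite{morf}, $A_n(z)$ is the
normalised whitening filter of a stationary autoregression of order $n$. This
process has covariance $I$ at lag zero, and its innovation covariance has
determinant $\prod_j\det(I-\alpha_j\alpha_j^T)$. Drive it with circular complex
noise. Its Kullback--Leibler rate relative to white noise is then
\[
I_n=-n\log(1-|\lambda|^2/n^2),\qquad\text{so that}\qquad nI_n\to|\lambda|^2 .
\]

At $z=e^{\sigma/n}$ the recursion is an Euler scheme, with local error
$O(n^{-2})$, for
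\[
\mathsf A'=\alpha\mathsf B,\qquad
\mathsf B'=-\sigma\mathsf B+\alpha^T\mathsf A,\qquad
\mathsf A(0)=\mathsf B(0)=I .
\]
Also $A_n(\infty)\to I$. The $(2,1)$ entry of the one-step predictor,
$I-A_n(\infty)^{-1}A_n(e^{\sigma/n})$, therefore converges locally uniformly to
the entire function $\delta(\sigma)=-\mathsf A_{21}(1)$.

For $\sigma=0$, substitution shows that the first columns of $\mathsf A$ and
$\mathsf B$ are $e^{\lambda x}$ and $e^{x\operatorname{Re}\lambda}$. Thus
$\delta(0)=-\Imag e^\lambda$. For $\sigma>0$, Gronwall's inequality bounds
$\mathsf A$ and $\mathsf B$ uniformly. Hence
$\|\mathsf B(x)\|\le C(e^{-\sigma x}+1/\sigma)$, and $\delta(\sigma)\to0$ as
$\sigma\to+\infty$.

Fix $n$ large. Consider the law for a channel under which its coordinates along
$\col(\xi,0)$ and $\col(0,\eta)$ follow this autoregression, while the other
coordinates remain white. By the ergodic theorem, two events have probability
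tending to one under this law. The first is that the $eu$ block of $D_\omega$
is within $\epsilon/2$ of $\delta\eta\xi^*$ on $\mathcal K\cup\{0\}$. The
second is that the log-likelihood ratio against white noise is $N(I_n+o(1))$.
Under the white law the first event therefore has probability at least
\[
e^{-N(I_n+o(1))}=T^{-\beta nI_n-o(1)} .
\]
The given interval contains a number of frequencies in $2\pi\mathbb Z/\ell$
proportional to $T/n$, and their channels are independent. The number of
channels in which the event occurs is binomial. For $n$ large it exceeds
$T^{1-\beta|\lambda|^2-\epsilon}$ whp. Lemma~\ref{l:bank} completes the
proof. \done

\subsection{Proof of Theorem~\ref{t:peak}}

The case $\beta=\infty$ is Lemma~\ref{l:local}{\it d)}. For finite $\beta$ the
lower bound follows from Lemma~\ref{l:plant} at $\sigma=0$. For the upper
bound, fix $\epsilon>0$ and a large $n$, and let $\Omega$ be a grid of spacing
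$\epsilon/T$. By (F3) and Lemmas~\ref{l:local}{\it a)} and~\ref{l:bank}, it
suffices to bound the $eu$ block of $D_\omega(0)$ on $\Omega$.

There are $O(\log T)$ grid points with $|\sin\omega|<T^{-1}\log T$. By
(\ref{e:Q0}), whp $\|D_\omega(0)\|\le\epsilon$ at all of them. At the other
points
\[
\|\Ex\psi_\omega\psi_\omega^T\|\le1/(\ell|\sin\omega|)=o(1),
\]
so the channel is asymptotically circular. Fix such a point, drop the subscript
$\omega$, and define
\[
a=N^{-1/2}\col(\psi(N),\dots,\psi(N-n+1)),\qquad
\mathcal L=\tr(Q_0\bar Q^{-1}Q_0^*)+a^*\bar Q^{-1}a .
\]
The second term in $\mathcal L$ accounts for the end of the record.

\emph{Step 1: the size of $\mathcal L$.} Let $Q^{(t_0)}$ and $\bar Q^{(t_0)}$
be defined as $Q$ and $\bar Q$, with the sum restricted to $t_0\le t\le N$. By
Lemma~\ref{l:cond}, whp these matrices lie between $cI$ and $CI$ for all grid
points and all $t_0\le\sqrt N+1$. We work on this event. The ratios
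$\det\bar Q^{(t_0)}/\det\bar Q^{(t_0+1)}$ have a bounded product, so one of
them, with $t_0\le\sqrt N$, is $1+o(1)$.

Let $\Sigma=Q_{00}-Q_0\bar Q^{-1}Q_0^*$. Let $\Sigma_{\mathrm b}$ be the Schur
complement in $Q^{(t_0)}$ for the backward regression of lag $n$ on lags
$0,\dots,n-1$. The covariance block of these lags is
$\bar Q^{(t_0+1)}+aa^*$. Omitting data decreases both $\Sigma$ and $\bar Q$.
Computing $\det Q^{(t_0)}$ from the forward and from the backward Schur
complement therefore gives
\[
\det\Sigma_{\mathrm b}\le(1+o(1))\,\frac{\det\Sigma}{1+a^*\bar Q^{-1}a} .
\]
Put $\mathcal E=N^{-1}\sum_{t=1-n}^N|\psi(t)|^2$, which is bounded and is at
least $\tr Q_{00}$. As $\log\det\Sigma\le\tr\Sigma-d$,
\begin{equation}
\label{e:LR}
\mathcal E-d-\log\det\Sigma_{\mathrm b}
\ge\tr(Q_0\bar Q^{-1}Q_0^*)+\log(1+a^*\bar Q^{-1}a)-o(1)
\ge\log(1+\mathcal L)-o(1).
\end{equation}

Consider the following alternative law. The last $n$ samples, and those before
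time $t_0-n$, are independent and circular with covariance $NI$. The remaining
samples follow a backward circular Gaussian autoregression of order $n$. At the
fitted parameters, the log-likelihood ratio against the true law is $N$ times
the left side of~(\ref{e:LR}), up to $o(N)$. The fitted parameters lie in a
fixed compact set. Rounding them to a grid of spacing $1/N$ changes the
log-likelihood by $O(1)$ and leaves $N^{O(1)}$ laws, including the choice of
$t_0$.

Each likelihood ratio has expectation at most one. By Markov's inequality, the
intersection of our event with $\{\log(1+\mathcal L)\ge x\}$ has probability at
most $e^{-Nx+o(N)}$. Since $N\sim n\beta\log T$, a union bound over the grid
gives, whp,
\begin{equation}
\label{e:Lbound}
n\mathcal L\le1/\beta+C/n .
\end{equation}

\emph{Step 2: a path of bounded length.} Let $\xi\in\mathbb C^d$ be a unit
vector supported on the input coordinates, and put
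$v=\col(\xi,\dots,\xi)$. Let $\bar Q=LL^*$ be the block Cholesky factorisation,
and put $y=L^{-1}v$. For $0\le j\le n$ define
\[
q_j=L^{-*}\col(y_1,\dots,y_j,0,\dots,0),\qquad
x_j=\xi-Q_0q_j,\qquad h_j=a^*q_j .
\]
The first $j$ blocks of $q_j$ solve the leading $j$ block equations of
$\bar Qq=v$, and the others are zero. With $K_j=\sum_{i\le j}|y_i|^2$ we have
$q_j^*\bar Qq_j=q_j^*v=K_j$. Also $x_n=\xi-D(0)\xi$.

Let $Q^+$ be the covariance block of lags $0,\dots,j-1$, and let $v^+$ consist
of $j$ copies of $\xi$. Shifting the time index shows that $Q^+$ is dominated
by the leading $j\times j$ block of $\bar Q+aa^*$. Use $q_j$ as a test vector
in the variational formula for the inverse. This gives
\[
v^{+*}(Q^+)^{-1}v^+\ge K_j-|h_j|^2 .
\]
Block inversion shows that the left side equals
$K_{j-1}+x_{j-1}^*\Sigma_{j-1}^{-1}x_{j-1}$, where $\Sigma_{j-1}$ is the
forward residual covariance of order $j-1$. By~(\ref{e:Q0}) and
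(\ref{e:Lbound}), $\Sigma_{j-1}\succeq\Sigma\succeq(1-Cn^{-1/2})I$. Hence
\begin{equation}
\label{e:CD}
|y_j|^2\le(1+Cn^{-1/2})(|x_{j-1}|^2+|h_j|^2).
\end{equation}

Put $p_j=\col(x_j,h_j)$. Then $p_j-p_{j-1}=\Lambda_jy_j$, where the $\Lambda_j$
are the block columns of $\col(-Q_0,a^*)L^{-*}$. They satisfy
$\sum_j\|\Lambda_j\|_F^2=\mathcal L$, and so $\|\Lambda_j\|\le Cn^{-1/2}$.
By~(\ref{e:CD}), $|y_j|\le(1+Cn^{-1/2})(|p_{j-1}|+|p_j-p_{j-1}|)$. It follows
that
\[
|p_j-p_{j-1}|\le(1+Cn^{-1/2})\|\Lambda_j\|\,|p_{j-1}| .
\]
In the metric $|dp|/|p|$, the polygon through $p_0,\dots,p_n$ therefore has
length at most
\[
(1+Cn^{-1/2})\sum_j\|\Lambda_j\|\le(1+Cn^{-1/2})\sqrt{n\mathcal L}
\le\beta^{-1/2}+Cn^{-1/2}.
\]

This metric is the product of the usual metrics for $\log|p|$ and for $p/|p|$
on the unit sphere. Let $\vartheta\in[0,\pi]$ be the angle between $p_0$ and
$p_n$ in the real inner product, and put $\lambda=\log|p_n|+\ii\vartheta$. As
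$|p_0|=1$, the length of the polygon is at least $|\lambda|$. Moreover,
$\Imag e^\lambda=|p_n|\sin\vartheta$ is the distance from $p_n$ to the real
line through $p_0$. The noise coordinates of $p_0$ vanish, so this distance is
at least the norm of the noise coordinates of $D(0)\xi$. As $\xi$ was
arbitrary,
\[
\|D_{eu}(0)\|\le\max\{\Imag e^\lambda:|\lambda|\le\beta^{-1/2}+Cn^{-1/2}\}.
\]
Letting $n\to\infty$ and $\epsilon\to0$ proves the theorem. \done

\subsection{Proof of Theorem~\ref{t:main}}

Part {\it a)} is~(\ref{e:H2}).

For {\it b)}, Lemma~\ref{l:reduction} and Theorem~\ref{t:peak} give
$\|\Xi\|_\infty\le\mu(\beta)\|W\|_\infty+o_p(1)$, and
$\mu(\beta)\|W\|_\infty<1$. So whp $\det(I+\Xi)$ has no zero in $|z|\ge1$, and
$\|(I+\Xi)^{-1}\|_\infty\le C$. The closed-loop map from $w_e$ to $u$ is
\[
-F(I+\Xi)^{-1}F^{-1}S\,\hat\Gamma\Ep\col(0,H).
\]
By {\it a)}, both $\Xi$ and $\hat\Gamma\Ep-\Gamma E$ tend to zero in $H_2$.
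This map therefore converges to the ideal one, and so does the map to
$y=Gu+Hw_e$.

For {\it c)}, choose $\lambda$ with $\|W\|_\infty\Imag e^\lambda>1$ and
$|\lambda|^2<1/\beta$, with $|\lambda|^2$ as close to $1/\beta_\star$ as
required. By continuity and conjugate symmetry there is $\omega_0\in(0,\pi)$
such that $W_0=W(e^{\ii\omega_0})$ satisfies $\|W_0\|\Imag e^\lambda>1$. Let
$\delta$ be given by Lemma~\ref{l:plant}. By the intermediate value theorem
there is $\sigma_0>0$ with $|\delta(\sigma_0)|\,\|W_0\|=1$. Take $\xi$ and
$\eta$ to be leading singular vectors of $W_0$, with their phases chosen so
that
\[
f(\sigma)=\det(I+\delta(\sigma)W_0\eta\xi^*)=1+\delta(\sigma)\,\xi^*W_0\eta
\]
vanishes at $\sigma_0$. The function $f$ is entire and tends to one as
$\sigma\to+\infty$. There is therefore a circle $\mathcal K$ about $\sigma_0$,
of radius less than $\min(1,\sigma_0)$, on which $f$ does not vanish.

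Apply Lemma~\ref{l:plant} with this circle, a small tolerance, and a small
interval about $\omega_0$. By Lemma~\ref{l:reduction}, whp every frequency
$\omega$ that it provides satisfies
\[
|\det(I+\Xi(e^{\ii\omega+\sigma/T}))-f(\sigma)|<|f(\sigma)|
\qquad\text{for }\sigma\in\mathcal K .
\]
Rouch\'e's theorem gives a zero inside $\mathcal K$, and hence a closed-loop
pole with $|z|>1$. The frequencies are at least $2\pi/T$ apart, so these poles
are distinct. Their number is at least $T^{1-\beta/\beta_\star-\epsilon}$.

The only property of $\hat\Gamma$ that has been used is its convergence in
probability to $\Gamma$. This proves the final statement. \done

\end{document}
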